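# A Short Convergence Proof for Five Conjugate Gradient Methods without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Zhang showed that five classical conjugate gradient methods satisfy $\liminf\|\nabla f(x_k)\|=0$ when the steplength is given by an explicit, suitably damped formula. A short self-contained proof is given for objective functions that are bounded below and have a Lipschitz gradient near the initial level set. One lemma, valid for arbitrary conjugacy parameters, settles each method in a few lines. Strong convexity is used only for the Hestenes–Stiefel method, whereas the original theorem also assumes it for the Fletcher–Reeves and Dai–Yuan methods.

**Keywords:** conjugate gradient methods, global convergence, steplength formula

**AMS subject classification:** 90C25, 90C30

## 1. Introduction

A conjugate gradient method for minimizing $f:\mathbb R^n\to\mathbb R$ starts from a point $x_1$ and computes

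$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k>1),\qquad x_{k+1}=x_k+\alpha_kd_k, \tag{1}$$

where $g_k=\nabla f(x_k)$. Write $y_k=g_{k+1}-g_k$ and let $\|\cdot\|$ be the Euclidean norm. The Fletcher–Reeves [7], Conjugate Descent [6] and Dai–Yuan [5] methods take, respectively,

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{CD}=\frac{\|g_k\|^2}{-g_{k-1}^{\mathrm T}d_{k-1}},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^{\mathrm T}y_{k-1}}, \tag{2}$$

while the Polak–Ribière [12] and Hestenes–Stiefel [8] methods take

$$\beta_k^{PR}=\frac{g_k^{\mathrm T}y_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{HS}=\frac{g_k^{\mathrm T}y_{k-1}}{d_{k-1}^{\mathrm T}y_{k-1}}. \tag{3}$$

The steplength $\alpha_k$ usually comes from a line search. Sun and Zhang [13, theorems 9 and 10] proved that the explicit formula (4) below suffices for $\liminf\|g_k\|=0$. They assumed a Lipschitz gradient and a bounded level set for CD and PR, and strong convexity in addition for FR, DY and HS. Their proof derives a separate recurrence for $\|d_k\|^2/\|g_k\|^4$ for each method in (2), and treats the methods in (3) by another argument. Chen and Sun [1] extended the result to a two-parameter family, Labat and Idier [10] enlarged the range of steplengths, and Dai [3] studied constant steplengths.

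The ideas closest to ours come from the theory with line searches. Products of the $\beta_k$ occur in the convergence conditions of Hu and Storey [9] and in Dai's condition $\sum_k\prod_{j=2}^k\beta_j^{-2}=\infty$ for descent methods with Wolfe-type searches [2]. Recently, in the wider setting of vector optimization, Lucambio Pérez and Prudente [11, theorem 4.3] treated FR and DY together under the Wolfe conditions. They assume $0\leqslant\beta_k\leqslant\omega_k/\omega_{k-1}$ for suitable weights $\omega_k$, use a convergent infinite product to show that $\|d_k\|^2/\omega_k^2$ grows at most linearly, and compare with the harmonic series.

This paper rests on the following observation. With the steplength (4) and *any* real parameters $\beta_k$, if the gradients stay away from zero, then for some $m$

$$\|g_k\|^2+|g_k^{\mathrm T}d_k|=o(\|d_k\|)\qquad\text{and}\qquad\|d_k\|=O(|\beta_{m+1}\cdots\beta_k|).$$

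None of the five formulae is compatible with these relations. We thus obtain $\liminf\|g_k\|=0$ for:

1. the CD, FR, DY and PR methods, when $f$ is bounded below and has a Lipschitz gradient near the initial level set;
2. the HS method, when $f$ is moreover strongly convex there.

This contains both theorems of [13]. No result from the literature is used in the proofs.

## 2. The convergence proof

Throughout, $f$ is continuous on $\mathbb R^n$, as is tacit in [13], and $L:=\{x\mid f(x)\leqslant f(x_1)\}$.

**Assumption 1.** The function $f$ is bounded below and is differentiable on an open set $N\supseteq L$. For some $\mu>0$ we have $\|\nabla f(x)-\nabla f(z)\|\leqslant\mu\|x-z\|$ for all $x,z\in N$.

**Assumption 2.** Assumption 1 holds, and for some $\lambda>0$ we have $[\nabla f(x)-\nabla f(z)]^{\mathrm T}(x-z)\geqslant\lambda\|x-z\|^2$ for all $x,z\in N$.

Under either assumption of [13] the set $L$ is bounded, hence compact, so $f$ is bounded below. Those assumptions therefore imply the corresponding ones here.

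Let the matrices $Q_k$ satisfy $\nu_{\min}\|d\|^2\leqslant d^{\mathrm T}Q_kd\leqslant\nu_{\max}\|d\|^2$ for all $d$ and $k$, where $\nu_{\min}>0$. The steplength of Sun and Zhang is

$$\alpha_k=-\frac{\delta\,g_k^{\mathrm T}d_k}{d_k^{\mathrm T}Q_kd_k},\qquad 0<\delta<\frac{\nu_{\min}}{\mu}. \tag{4}$$

We measure the slope of $f$ along $d_k$ by

$$\varepsilon_k:=\frac{|g_k^{\mathrm T}d_k|}{\|d_k\|}. \tag{5}$$

In (2)–(5), a quotient with zero denominator is read as $0$. This changes nothing when the formulae are defined, and it spares us from assuming that they are. If some $g_k$ vanishes, each of the five methods gives $d_k=0$ and stays at $x_k$ forever. So to prove $\liminf\|g_k\|=0$ it is enough to rule out

$$\gamma:=\inf_k\|g_k\|>0. \tag{6}$$

**Lemma 1.** *Let assumption 1 hold and let $x_k$ be generated by (1) and (4) with arbitrary real $\beta_k$. Then all $x_k$ lie in $L$, and*

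$$\|y_k\|\leqslant\varepsilon_k,\qquad\sum_k\varepsilon_k^2<\infty. \tag{7}$$

*Proof.* Put $s_k=\alpha_kd_k$. By (4) and (5),

$$g_k^{\mathrm T}s_k=-\varepsilon_k\|s_k\|,\qquad\frac{\delta\varepsilon_k}{\nu_{\max}}\leqslant\|s_k\|\leqslant\frac{\varepsilon_k}{\mu}.$$

Suppose $x_k\in L$. Whenever $t\in[0,1]$ and $x_k+ts_k\in N$,

$$\frac{d}{dt}f(x_k+ts_k)\leqslant g_k^{\mathrm T}s_k+\mu t\|s_k\|^2\leqslant-(1-t)\varepsilon_k\|s_k\|\leqslant0. \tag{8}$$

If the segment from $x_k$ to $x_{k+1}$ left $N$, then by (8) and continuity its first point outside $N$ would lie in $L\subseteq N$, which is absurd. We may therefore integrate (8) over $[0,1]$:

$$f(x_k)-f(x_{k+1})\geqslant\tfrac12\varepsilon_k\|s_k\|\geqslant\frac{\delta}{2\nu_{\max}}\varepsilon_k^2.$$

Hence $x_{k+1}\in L$ and $\|y_k\|\leqslant\mu\|s_k\|\leqslant\varepsilon_k$. Since $f$ is bounded below, summing over $k$ gives $\sum\varepsilon_k^2<\infty$. □

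**Corollary 2.** *In the setting of lemma 1, $g_{k+1}^{\mathrm T}d_k=\rho_k\,g_k^{\mathrm T}d_k$ for some $\rho_k\in[0,2]$.*

*Proof.* We have $|g_{k+1}^{\mathrm T}d_k-g_k^{\mathrm T}d_k|\leqslant\varepsilon_k\|d_k\|=|g_k^{\mathrm T}d_k|$. □

**Lemma 3.** *In the setting of lemma 1, suppose that (6) holds. Then there is an index $m$ such that, with $P_k:=|\beta_{m+1}\cdots\beta_k|$,*

$$\|g_k\|^2+|g_k^{\mathrm T}d_k|=o(\|d_k\|)\qquad\text{and}\qquad\|d_k\|=O(P_k) \tag{9}$$

*as $k\to\infty$. In particular $P_k\to\infty$, and $\beta_k\neq0$ for all $k>m$.*

*Proof.* Both relations come from the identity $d_k+g_k=\beta_kd_{k-1}$.

First take its inner product with $g_k$. By corollary 2,

$$\|g_k\|^2\leqslant\varepsilon_k\|d_k\|+2\varepsilon_{k-1}\|\beta_kd_{k-1}\|\leqslant(\varepsilon_k+2\varepsilon_{k-1})\|d_k\|+2\varepsilon_{k-1}\|g_k\|.$$

Since $\varepsilon_k\to0$ and $\|g_k\|\geqslant\gamma$, the last term is at most $\|g_k\|^2/2$ for large $k$. Thus $\|g_k\|^2=o(\|d_k\|)$. Also $|g_k^{\mathrm T}d_k|=\varepsilon_k\|d_k\|=o(\|d_k\|)$.

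Next project the identity onto the orthogonal complement of $g_k$. The vectors $\beta_kd_{k-1}$ and $d_k$ have the same projection, so

$$\beta_k^2\|d_{k-1}\|^2\geqslant\|d_k\|^2-\frac{(g_k^{\mathrm T}d_k)^2}{\|g_k\|^2}\geqslant\Big(1-\frac{\varepsilon_k^2}{\gamma^2}\Big)\|d_k\|^2. \tag{10}$$

Choose $m$ with $\sum_{j>m}\varepsilon_j^2/\gamma^2\leqslant1/2$. Iterating (10), and using $\prod(1-a_j)\geqslant1-\sum a_j$ for $a_j\in[0,1]$, we get

$$P_k^2\|d_m\|^2\geqslant\tfrac12\|d_k\|^2\qquad(k>m).$$

This proves (9). Finally, (9) gives $\gamma^2=o(P_k)$, so $P_k\to\infty$ and none of its factors vanishes. □

**Remarks.** The summability in (7) is Zoutendijk's condition [14]. It and corollary 2 correspond to lemmas 1 and 4 and corollary 3 of [13]. The inner product estimate above is the one leading to [13, (32)], which in turn follows Dai et al. [4]. The first inequality in (10) is a geometric form of the completion of the square used by Dai and Yuan [5] for their method, and identity (11) below is also theirs.

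**Theorem 4.** *Under assumption 1, the CD, FR and DY methods with steplength (4) satisfy $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that (6) holds, and take $m$ from lemma 3. For $k>m$ we have $\beta_k\neq0$, so the denominator of $\beta_k$ is nonzero. By (9), both $\|g_k\|^2$ and $|g_k^{\mathrm T}d_k|$ are $o(P_k)$. We contradict this for each method.

*FR.* The product telescopes to $P_k=\|g_k\|^2/\|g_m\|^2$.

*CD.* For $k>m$, (1) and corollary 2 give $-g_k^{\mathrm T}d_k=(1+\rho_{k-1})\|g_k\|^2\geqslant\|g_k\|^2$. Hence $|\beta_{k+1}|\leqslant\|g_{k+1}\|^2/\|g_k\|^2$, and again $P_k=O(\|g_k\|^2)$.

*DY.* For $k>m$ we have $\|g_k\|^2=\beta_kd_{k-1}^{\mathrm T}y_{k-1}$, so

$$g_k^{\mathrm T}d_k=\beta_k(g_k-y_{k-1})^{\mathrm T}d_{k-1}=\beta_k\,g_{k-1}^{\mathrm T}d_{k-1}. \tag{11}$$

The denominator of $\beta_{m+1}$ equals $(\rho_m-1)g_m^{\mathrm T}d_m$, so $g_m^{\mathrm T}d_m\neq0$. Therefore $P_k=|g_k^{\mathrm T}d_k|/|g_m^{\mathrm T}d_m|$. □

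The same lemma disposes of the two methods in (3).

**Theorem 5.** *With steplength (4), the PR method under assumption 1 and the HS method under assumption 2 satisfy $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that (6) holds, and take $m$ from lemma 3.

*PR.* By (7),

$$|\beta_{k+1}|\leqslant\frac{(\|g_k\|+\varepsilon_k)\varepsilon_k}{\|g_k\|^2}\leqslant\frac{\varepsilon_k}{\gamma}+\frac{\varepsilon_k^2}{\gamma^2}\to0,$$

which contradicts $P_k\to\infty$.

*HS.* For $k\geqslant m$ we have $\beta_{k+1}\neq0$, so $y_k\neq0$ and $s_k=x_{k+1}-x_k$ is a nonzero multiple of $d_k$. Assumption 2 gives

$$\|\beta_{k+1}d_k\|=\frac{|g_{k+1}^{\mathrm T}y_k|\,\|s_k\|}{s_k^{\mathrm T}y_k}\leqslant\frac{\mu}{\lambda}\|g_{k+1}\|. \tag{12}$$

By (1) and (6), $\|d_k\|=O(\|g_k\|)=O(\|g_k\|^2)$, which contradicts (9). □

## 3. Final remarks

The saving comes from inequality (10), which is purely multiplicative and holds for every $\beta_k$ of either sign. It replaces the three recurrences in lemmas 6–8 of [13], and it removes the linear growth estimates and harmonic series used in [13] and in [11, theorem 4.3]. The series $\sum\|g_k\|^4/\|d_k\|^2$ is not needed, nor is any descent property of the FR, DY, PR or HS directions. The limit $\beta_k^{PR}\to0$ already appears in [13], and (12) is the classical type of estimate for strongly convex functions that goes back to [12]. With lemma 3, each of them ends the proof at once.

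Some convention on zero denominators is needed even under assumption 2. For $f(x)=x^2/2$ with $x_1=1$, $Q_k=1$ and $\delta=1/2$, the HS method gives $d_2=0$. Under our convention it then restarts along the negative gradient.

Convexity enters only in (12). The argument does not decide whether it can be dropped for the HS method as well.
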